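# Slow Failures and Sharp Recoveries: The Landscapes of Greedy Determinant Maximization up to Exponential Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

The greedy algorithm for determinant maximization returns a subset of every size $k$, and on a single matrix the quality of these subsets can vary widely. We call the sequence of log-ratios between the optimal and greedy determinants the *landscape* of the matrix. Within the first $r$ steps it can reach a height of order $r\log r$. We determine which landscapes occur, up to an additive error $O(r)$.

The answer is an explicit polytope. Every landscape lies within $20r$ of it. Conversely, every point of the polytope lies within $11r$ of the landscape of a $2r\times2r$ matrix, whose spectrum can be any sufficiently steep prescribed sequence. Stable ranks of the greedy pivots give a smaller polytope of necessary conditions.

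Landscapes turn out to be asymmetric. One step multiplies the greedy–optimal gap by at most $(k+1)^2$, and this is sharp, so exponential failure cannot set in suddenly. Recovery can be sudden: the largest factor by which $m\le k$ steps can reduce the gap is $(m+1)^k e^{O(k)}$. All recoveries on one matrix draw on a common budget, and the largest possible number of valleys whose depth is a fixed large multiple of $r$ is $\Theta(\log r)$.

## 1. Introduction

Given vectors $v_1,\dots,v_n$ with Gram matrix $M$, determinant maximization asks for a set $S$ of $k$ indices maximizing $\det(M_{SS})$. The usual method repeatedly adds the vector farthest from the span of those already chosen. This is QR with column pivoting (Businger and Golub, 1965), or pivoted Cholesky. One run gives an answer for every $k$, and hence a whole curve

$$g(k):=\log\frac{\text{optimal determinant of size }k}{\text{greedy determinant of size }k}.$$

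Khanna (2026) proposed studying this curve. That work bounds $g(k)$ through stable-rank windows of the spectrum and describes the result as a succession of success valleys and failure cliffs. The description rests on an upper bound and on an example that is bad at one value of $k$, so the shape of the true curve remains open. How quickly can greedy go from good to bad, or from bad to good? How often can it switch? Does the spectrum determine where the switches occur?

We answer these questions by describing all possible curves. Fix a horizon $r$. Up to an error $O(r)$, a sequence $g(1),\dots,g(r)$ comes from a matrix if and only if it rises by at most $\log r$ per step and, for every set of steps $I\subseteq\{1,\dots,r\}$,

$$\sum_{i\in I}\big(g(i-1)-g(i)\big)\;\le\;\sum_{t\notin I}\log\big(1+\#\{i\in I:\ i>t\}\big).$$

One can think of each step $t$ as storing a loss that later steps may undo. Any $m$ later steps can together undo at most $\log(1+m)$ of it. The theorem says that, at this accuracy, there is no other constraint.

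An error of $O(r)$ is a natural unit. It is smaller than the range of the curve by a factor $\log r$. It is also the scale of the loss that any efficient algorithm must incur in the worst case unless P = NP (Çivril and Magdon-Ismail, 2013).

### 1.1. Contributions

- **A law obeyed by every landscape.** The inequalities above hold up to $O(r)$ for all matrices, with no dependence on $n$ or on the ambient dimension (Theorem 1).
- **Realization.** Every sequence obeying the law is a landscape up to $O(r)$. Any one spectrum with $\lambda_{k+1}/\lambda_k\le(2r)^{-r}$ supports all of these sequences (Theorem 2).
- **A stable-rank refinement.** Wide windows in the pivot sequence limit both rises and falls. For windows of a common width, the refined law is attained up to $O(r)$ at window endpoints (Theorem 3).
- **The shape of valleys and cliffs.** We find the fastest possible failure, the fastest possible recovery, and the order of the largest number of regime changes. We also show that fast recoveries require ill-conditioning (Section 5).

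## 2. Related Work

**Guarantees at a single cardinality.** Çivril and Magdon-Ismail (2009) bound the gap by $(k!)^2$, and Gollapudi et al. (2023) give further factorial-type bounds. Engler (1997) constructs exponential failures. Di Summa et al. (2015) analyze greedy selection after ellipsoidal rounding by grouping pivots of comparable size, and prove tightness with a graded Hadamard instance. We borrow their grouping. Nikolov (2015) achieves the factor $e^{k+o(k)}$ by convex programming. Khanna (2026) gives spectrum-dependent bounds for greedy, and Ipsen and Saibaba (2026) give bounds based on submodularity. These results bound each $g(k)$ separately.

**Pivots and eigenvalues.** A single pivot can exceed the corresponding eigenvalue by a factor of order $4^k$, and by no more (Kahan, 1966; Faddeev et al., 1968; Gu and Eisenstat, 1996). Products of consecutive pivots underlie the convergence rates of DeVore et al. (2013) and Gilles (2026). Our upper bound compares pivots with eigenvalues over arbitrary index sets, which is what the converse requires.

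**Curves and inverse problems.** Dereziński et al. (2020) found multiple peaks in the approximation factor of column subset selection as $k$ varies. Their objective is reconstruction error, and their curve concerns the best subset. Greenbaum et al. (1996) showed that every nonincreasing curve is a GMRES convergence curve, even with prescribed eigenvalues. Theorem 2 is a result of that kind, with a nontrivial set of permitted curves. For triangular factorizations with arbitrary orthogonal factors, the possible diagonals are given by multiplicative majorization (Jiang et al., 2008). Greedy pivoting imposes further constraints.

**Tools.** The necessity proof uses a variant of Wielandt's (1955) minimax principle, the van der Waerden inequality, a determinantal exchange argument of a familiar type (see Anari and Vuong, 2020), and submodular uncrossing (Edmonds, 1970). The construction uses an extreme-point argument in the style of Beck and Fiala (1981). Its growth mechanism was suggested by the behavior of random triangular matrices (Viswanath and Trefethen, 1998).

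## 3. Setup and Notation

Let $M\succeq0$ be the Gram matrix of $v_1,\dots,v_n$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Fix a horizon $r$ with $2\le r\le\operatorname{rank}(M)$. Logarithms are natural, and $[r]=\{1,\dots,r\}$.

**Greedy selection.** Let $G_k$ be the first $k$ greedy indices, with ties broken arbitrarily. The pivot $p_k$ is the largest squared distance of an input vector from the span of those indexed by $G_{k-1}$. Thus $p_1\ge\dots\ge p_r>0$ and $\det(M_{G_kG_k})=p_1\cdots p_k$. In greedy order, write

$$M_{G_rG_r}=TDT^\top,\qquad D=\operatorname{diag}(p_1,\dots,p_r),$$

with $T$ unit lower triangular. The greedy rule gives

$$\sum_{t\ge a}T_{it}^2\,p_t\le p_a\qquad(i,a\in[r]).\tag{1}$$

**Landscapes.** Let $\mathrm{OPT}_k=\max_{|S|=k}\det(M_{SS})$. Define

$$\mathsf{gap}(M,k):=\frac{\mathrm{OPT}_k}{p_1\cdots p_k},\qquad g(k):=\log\mathsf{gap}(M,k),\qquad g(0):=0.$$

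**Admissible sequences.** For $I\subseteq[r]$, let $m_t(I):=|\{i\in I:i>t\}|$. Given widths $w=(w_1,\dots,w_r)$ with all $w_t\ge1$, put

$$\Phi_w(I):=\sum_{t\in[r]\setminus I}\log\Big(1+\frac{m_t(I)}{w_t}\Big),\qquad c_t:=\log\Big(1+\frac{r-1}{w_t}\Big).$$

Let $h(0)=0,h(1),\dots,h(r)$ have increments $x_t=h(t)-h(t-1)$, and write $x(I)=\sum_{i\in I}x_i$. We call $h$, or $x$, *$w$-admissible* if

$$x_t\le c_t\quad(t\in[r]),\qquad -x(I)\le\Phi_w(I)\quad(I\subseteq[r]).\tag{2}$$

When every $w_t=1$ we say *admissible* and write $\Phi$. In that case $c_t=\log r$. Every $w$-admissible sequence is admissible.

**Two standard facts.** We use Cauchy interlacing and the following.

- **(F1)** The product of the $k$ largest eigenvalues of a PSD matrix is at least each of its $k\times k$ principal minors, and at most their sum.
- **(F2)** If vectors with Gram matrix $K$ are projected orthogonally to a subspace of dimension $j$, their new Gram matrix $R$ satisfies $\lambda_i(R)\ge\lambda_{i+j}(K)$.

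## 4. Main Results

**Goal.** We show that the set of landscapes and the polytope of admissible sequences are at Hausdorff distance $O(r)$ in the maximum norm. The constants are not optimized, and the statements should be read asymptotically.

### 4.1. The landscape law

**Theorem 1 (Necessity).** *For every PSD matrix of rank at least $r$ and every greedy run on it, there is an admissible sequence $h$ with*

$$|g(k)-h(k)|\le20r\qquad(0\le k\le r).$$

**Discussion.** Taking $I=[k]$ in (2) gives $h(k)\ge0$, and the bound on increments gives $h(k)\le k\log r$. Taking $I=\{k+1,\dots,k+m\}$ limits a fall over $m$ steps to $k\log(1+m)$. Sets made of several intervals show that separate recoveries compete with each other, even if the curve rises again between them.

The error is uniform over the horizon. To study sizes much smaller than $r$, apply the theorem with a smaller horizon.

### 4.2. Tightness: every admissible sequence occurs

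**Theorem 2 (Realization).** *Let $h$ be admissible with horizon $r$. Let $\lambda_1\ge\dots\ge\lambda_{2r}\ge0$ satisfy $\lambda_r>0$ and $\lambda_{k+1}\le(2r)^{-r}\lambda_k$ for all $k\le r$. Then there is a $2r\times2r$ PSD matrix with exactly these eigenvalues on which greedy meets no ties in its first $r$ steps and*

$$|g(k)-h(k)|\le11r\qquad(0\le k\le r).$$

**Discussion.** Theorems 1 and 2 together characterize landscapes up to $O(r)$. They also show that the spectrum does not in general locate the valleys. One steep spectrum is compatible with every admissible pattern, and the eigenvectors decide which pattern appears.

The construction maintains a quadratic form that measures how costly it is to express a candidate vector through the vectors already chosen. Each step removes one direction from this form, which produces the required increment of $h$. The step then multiplies the product of the top $m$ eigenvalues of the form by $\Omega(m)$, for all $m$ at once. Following these two operations backward in time produces the sets $I$ in (2).

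### 4.3. Stable-rank refinement

Define the two-sided stable rank of the pivots at step $t$ by

$$w_t:=\sum_{s=1}^r\min\Big\{\frac{p_s}{p_t},\frac{p_t}{p_s}\Big\}.\tag{3}$$

It is an effective count of the pivots comparable to $p_t$, and it can be read off from the greedy run.

**Theorem 3 (Windowed law).**

*(a) In Theorem 1, $h$ can be chosen $w$-admissible for the widths (3).*

*(b) Let $r=br'$ for integers $b\ge1$ and $r'\ge2$, and let $h$ be admissible for the constant widths $b$. Then some matrix has all its widths (3) in $[b,3b]$ and satisfies $|g(k)-h(k)|\le20r$ at every multiple $k\le r$ of $b$.*

**Discussion.** Windows of width $b$ lower the maximal slope to about $\log(r/b)$. They also reduce any fall over at most $b$ steps to $O(r)$. Thus a single stable-rank profile constrains the whole curve.

## 5. Representative landscapes

### 5.1. Single steps

The error in Theorem 1 hides the behavior of a single step, which can be bounded directly.

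**Proposition 4.** *If $\operatorname{rank}(M)\ge k+1$, then*

$$\frac{3}{4^{k+1}}\le\frac{\mathsf{gap}(M,k+1)}{\mathsf{gap}(M,k)}\le(k+1)^2.$$

*The supremum of this ratio over all matrices is $(k+1)^2$, and its infimum is at most $4^{1-k}$.*

**Proof.** Let $\nu_1\ge\dots\ge\nu_{k+1}$ be the Gram eigenvalues of an optimal set of size $k+1$. By (F1), $\nu_1\cdots\nu_k\le(k+1)\mathrm{OPT}_k$. Project this set orthogonally to the first $k$ greedy vectors. By (F2) and the trace bound, $\nu_{k+1}\le(k+1)p_{k+1}$. This proves the upper bound.

The lower bound follows the classical substitution argument. Take $r=k+1$. In the span of the first $k+1$ greedy vectors, choose a unit vector $y$ orthogonal to an optimal $k$-set. In Gram–Schmidt coordinates, its inner products with the greedy vectors form the vector $f=TD^{1/2}y$. Since $|T_{ij}|\le1$, forward substitution gives $\sqrt{p_j}\,|y_j|\le2^{j-1}\|f\|_\infty$. Hence

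$$p_{k+1}\le\sum_jp_jy_j^2\le\tfrac13\,4^{k+1}\|f\|_\infty^2.$$

Adding the appropriate greedy vector to the optimal $k$-set gives $\mathrm{OPT}_{k+1}\ge\|f\|_\infty^2\,\mathrm{OPT}_k$, as required.

For the examples, let $L$ be unit lower trapezoidal with $k+1$ columns and off-diagonal entries in $(-1,1)$. Set $M=L\operatorname{diag}(\varepsilon,\dots,\varepsilon^{k+1})L^\top$. By Cauchy–Binet, for small $\varepsilon$ greedy selects indices in their natural order. As $\varepsilon\to0$, $\mathsf{gap}(M,j)$ tends to the largest squared $j\times j$ minor in the first $j$ columns of $L$. Entries $\pm1$ are reached by a further limit.

First, let $L$ consist of $I_{k+1}$ followed by the rows $(e_1^\top,1),\dots,(e_k^\top,1),(-\mathbf1^\top,1)$. The minors in its first $k$ columns lie in $\{0,\pm1\}$, while its last $k+1$ rows have determinant $k+1$. This gives the supremum.

Second, let $L$ be square with $-1$ everywhere below the diagonal. The gap at $k+1$ is $1$. Deleting the first row and the last column leaves a minor of absolute value $2^{k-1}$. This gives the bound on the infimum. ∎

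In particular, an exponential gap at size $k$ is already exponential during the preceding $\Omega(k/\log k)$ steps. This applies to the spectral-cliff example of Khanna (2026, Theorem 2), whose gap builds up gradually before the spectral drop.

The second example has only $k+1$ vectors. For $k\ge3$ it is therefore incompatible with the single-swap bound in Gollapudi et al. (2023, Theorem 5). We use no result from that paper.

### 5.2. Fastest failure and fastest recovery

**Construction.** The *$(k,m)$-tent* has horizon $k+m$ and increments

$$x_t=\log(1+m)\quad(t\le k),\qquad x_t=-\frac km\log(1+m)\quad(t>k).$$

It is admissible. Indeed, if $I$ contains $a$ of the first $k$ steps and $j$ of the last $m$, concavity gives

$$\Phi(I)\ge(k-a)\log(1+j)\ge\Big(\frac{jk}m-a\Big)\log(1+m)=-x(I).$$

**Proposition 5.** *For $1\le m\le k$, with suprema over matrices of rank at least $k+m$,*

$$\sup\,[g(k+m)-g(k)]=m\log k+O(k),$$

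$$\sup\,[g(k)-g(k+m)]=k\log(1+m)+O(k).$$

**Proof.** Take $r=k+m\le2k$. The upper bounds follow from Theorem 1, using $I=\{k+1,\dots,r\}$ for the second. For the lower bounds, apply Theorem 2 to the constant increments $\log r$ and to the tent. ∎

For example, a gap of $k^{k/2}e^{O(k)}$ can shrink to $e^{O(k)}$ in about $\sqrt k$ steps. Creating such a gap takes a number of steps linear in $k$.

### 5.3. Repeated regime changes

Fix a constant $\Delta\ge80$. Call an interval of steps $(a,b]\subseteq[r]$ a *failure* if $g(b)-g(a)\ge\Delta r$, and a *recovery* if $g(a)-g(b)\ge\Delta r$.

**Proposition 6.** *Every failure lasts at least $\Delta r/(2\log r)$ steps. If $q$ disjoint recoveries have total length $m$, then*

$$q\le\frac2\Delta\log(1+m).$$

*For fixed $\Delta$ and large $r$, the maximum number of disjoint alternating failures and recoveries on one matrix is $\Theta(\log r)$.*

**Proof.** On each such interval, the sequence $h$ of Theorem 1 changes by at least $\Delta r/2$ in the same direction as $g$. The bound $x_t\le\log r$ gives the first claim. For the second, let $I$ be the union of the recoveries and use $\Phi(I)\le r\log(1+m)$. These claims give the upper bound $O(\log r)$.

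For the lower bound, put $s=\lceil4\Delta r/\log r\rceil$. Concatenate $\lfloor r/(2s)\rfloor$ copies of the $(s,s)$-tent and pad with zeros. The result is admissible, because $\Phi(I)$ is at least the sum of its values computed separately on the pieces. For large $r$, each tent has height $s\log(1+s)\ge2\Delta r$. Now apply Theorem 2. ∎

### 5.4. Moderately conditioned spectra

**Proposition 7.** *Let $r=k+m\le\operatorname{rank}(M)$ and $\ell:=2+\log(n\lambda_1/\lambda_r)$. Then*

$$g(k)-g(k+m)\le k\log\Big(1+\frac{e\,m\ell}{k}\Big)+40r.$$

**Proof.** We have $p_1\le\lambda_1$, and (F2) gives $p_r\ge\lambda_r/n$. So $\lfloor\log p_t\rfloor$ takes at most $\ell$ values. If a value is taken $b$ times, each corresponding width is at least $b/e$. Hence $\sum_t1/w_t\le e\ell$. Apply Theorem 3(a) with $I=\{k+1,\dots,r\}$, followed by Jensen's inequality. ∎

Suppose $n$ and $\lambda_1/\lambda_r$ are polynomial in $k$. Then Propositions 4 and 7 show that the landscape moves by only $O(k)$, in either direction, over $k/\log k$ steps.

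## 6. Conclusion and Future Work

**Conclusion.** Up to an additive $O(r)$, the possible curves of greedy performance form the polytope (2) with unit widths. Exponential failure accumulates gradually. Abrupt changes are recoveries, and the set inequalities in (2) describe which combinations of them can coexist.

**Future work.**

- **Arbitrary prescribed spectra.** Theorem 2 requires steep decay. For a general spectrum we have only necessary conditions, and we do not determine its set of landscapes.
- **Finer accuracy.** It remains open whether one matrix can follow every admissible curve with increments at most $\log t$ to within $O(k)$ at each $k$.
- **Other selection rules.** The same inverse question can be asked for block greedy selection and for greedy followed by local exchanges.

## References

N. Anari and T.-D. Vuong. An extension of Plücker relations with applications to subdeterminant maximization. arXiv:2004.13018, 2020.

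J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics*, 3, 1981.

P. Businger and G. H. Golub. Linear least squares solutions by Householder transformations. *Numerische Mathematik*, 7, 1965.

A. Çivril and M. Magdon-Ismail. On selecting a maximum volume sub-matrix of a matrix and related problems. *Theoretical Computer Science*, 410, 2009.

A. Çivril and M. Magdon-Ismail. Exponential inapproximability of selecting a maximum volume sub-matrix. *Algorithmica*, 65, 2013.

M. Dereziński, R. Khanna, and M. W. Mahoney. Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method. In *NeurIPS*, 2020.

R. DeVore, G. Petrova, and P. Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. *Constructive Approximation*, 37, 2013.

M. Di Summa, F. Eisenbrand, Y. Faenza, and C. Moldenhauer. On largest volume simplices and sub-determinants. In *SODA*, 2015.

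J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.

G. P. Egorychev. The solution of van der Waerden's problem for permanents. *Advances in Mathematics*, 42, 1981.

H. Engler. The behavior of the QR-factorization algorithm with column pivoting. *Applied Mathematics Letters*, 10, 1997.

D. K. Faddeev, V. N. Kublanovskaya, and V. N. Faddeeva. Solution of linear algebraic systems with rectangular matrices. *Proceedings of the Steklov Institute of Mathematics*, 96, 1968.

D. I. Falikman. Proof of the van der Waerden conjecture regarding the permanent of a doubly stochastic matrix. *Mathematical Notes*, 29, 1981.

M. A. Gilles. Convergence rates for pivoted QR and LU. arXiv:2607.26863, 2026.

S. Gollapudi, S. Mahabadi, and V. Sivashankar. Composable coresets for determinant maximization: Greedy is almost optimal. In *NeurIPS*, 2023. arXiv:2309.15286.

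A. Greenbaum, V. Pták, and Z. Strakoš. Any nonincreasing convergence curve is possible for GMRES. *SIAM Journal on Matrix Analysis and Applications*, 17, 1996.

M. Gu and S. C. Eisenstat. Efficient algorithms for computing a strong rank-revealing QR factorization. *SIAM Journal on Scientific Computing*, 17, 1996.

I. C. F. Ipsen and A. K. Saibaba. Revisiting column subset selection through the lens of submodularity. arXiv:2607.13823, 2026.

Y. Jiang, W. W. Hager, and J. Li. The generalized triangular decomposition. *Mathematics of Computation*, 77, 2008.

W. Kahan. Numerical linear algebra. *Canadian Mathematical Bulletin*, 9, 1966.

R. Khanna. Spectral valleys and sharp failures in greedy determinant maximization. In *COLT*, PMLR 336, 2026.

A. Nikolov. Randomized rounding for the largest simplex problem. In *STOC*, 2015.

R. Sinkhorn. A relationship between arbitrary positive matrices and doubly stochastic matrices. *Annals of Mathematical Statistics*, 35, 1964.

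D. Viswanath and L. N. Trefethen. Condition numbers of random triangular matrices. *SIAM Journal on Matrix Analysis and Applications*, 19, 1998.

H. Wielandt. An extremum property of sums of eigenvalues. *Proceedings of the American Mathematical Society*, 6, 1955.

## Appendix A. Proofs

### A.1. Theorems 1 and 3(a)

It suffices to prove Theorem 3(a). Throughout this subsection, $w$ is given by (3).

**Step (i): Reduction to $2r$ vectors.** Let $O_k$ be an optimal $k$-set. Let $\mu_1\ge\mu_2\ge\cdots$ be the Gram eigenvalues of $G_r\cup O_r$. We claim that

$$2^{-r}\,\mathrm{OPT}_k\le\mu_1\cdots\mu_k\le4^r\,\mathrm{OPT}_k\qquad(k\le r).\tag{4}$$

The upper bound is (F1).

For the lower bound, let $\nu_1\ge\dots\ge\nu_r>0$ be the Gram eigenvalues of $O_r$. Let $R$ be the Gram matrix of these vectors after projection orthogonally to the vectors of $O_k$. Every $U\subseteq O_r$ of size $r-k$ satisfies $\mathrm{OPT}_k\det(R_{UU})\le\mathrm{OPT}_r$, since the left side is either zero or the determinant of $O_k\cup U$. Summing over $U$ and using (F1) and (F2) gives

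$$\mathrm{OPT}_k\,\nu_{k+1}\cdots\nu_r\le\binom rk\,\nu_1\cdots\nu_r.$$

Since $\mu_i\ge\nu_i$, the claim follows.

Set $x_t:=\log(\mu_t/p_t)$. By (4),

$$|g(k)-x([k])|\le2r.\tag{5}$$

**Step (ii): Plateaus.** Partition $[r]$ according to the value of $\lfloor\log p_t\rfloor$. The parts are intervals, which we call plateaus. Let $b_t$ be the size of the plateau containing $t$.

Two pivots whose levels differ by $d$ contribute at most $\min\{1,e^{1-d}\}$ to (3). Therefore

$$\sum_{t=1}^r\frac{w_t}{b_t}\le r\Big(1+\frac2{1-e^{-1}}\Big)\le5r.\tag{6}$$

**Step (iii): Rises.** Suppose $t$ is the $j$-th element of a plateau starting at $a$. Project the vectors of $G_r\cup O_r$ orthogonally to those of $G_{a-1}$. The resulting Gram matrix has trace at most $2rp_a\le2erp_t$. By (F2), $j\mu_t\le2erp_t$.

Since $c_t\ge\log(r/w_t)$, we obtain

$$x_t-c_t\le2+\log\frac{b_t}j+\frac{w_t}{b_t}.$$

The right side is nonnegative, and $\sum_{j\le b}\log(b/j)\le b$. With (6), this gives

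$$\sum_t(x_t-c_t)_+\le8r.\tag{7}$$

**Step (iv): Falls.** Fix $I\subseteq[r]$, and write $J=[r]\setminus I=\{t_1<\dots<t_q\}$. For another $q$-set $J'=\{t'_1<\dots<t'_q\}$, write $J'\ge J$ if $t'_j\ge t_j$ for all $j$. Let $I'$ denote the complement of $J'$.

Put $K=D^{1/2}T^\top TD^{1/2}$. This matrix has the same eigenvalues as $M_{G_rG_r}$. Lemmas 8 and 9 below give

$$\prod_{t\in J}\lambda_t(K)\le\sum_{J'\ge J}\det(K_{J'J'})\le e^{8r}\sum_{J'\ge J}\ \prod_{t\in J'}\Big(p_t+m_t(I')\frac{p_t}{w_t}\Big).$$

The largest product on the right occurs at $J'=J$, for three reasons.

- The pivots $p_t$ are nonincreasing.
- The ratios $p_t/w_t$ are nonincreasing, because $w_t/p_t=\sum_s\min\{p_s/p_t^2,\,1/p_s\}$.
- We have $m_{t'_j}(I')=r-t'_j-(q-j)\le m_{t_j}(I)$.

There are at most $2^r$ terms, so

$$\prod_{t\in J}\frac{\lambda_t(K)}{p_t}\le e^{9r+\Phi_w(I)}.$$

Now $\det K=p_1\cdots p_r$, and $\mu_i\ge\lambda_i(K)$ by interlacing. Passing to the complementary product yields

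$$-x(I)\le\Phi_w(I)+9r.\tag{8}$$

**Step (v): Removing the slack.** By (7), (8) and Lemma 10, there is a $w$-admissible $x'$ with $\|x-x'\|_1\le18r$. Set $h(k)=x'([k])$ and use (5). ∎

#### A.1.1. Helpful Lemmas

**Lemma 8.** *For a PSD matrix $K$ of order $r$ and $J\subseteq[r]$,*

$$\prod_{t\in J}\lambda_t(K)\le\sum_{J'\ge J}\det(K_{J'J'}).$$

**Proof.** Let $F=[f_1,\dots,f_r]$ be an orthogonal matrix of eigenvectors, in order of decreasing eigenvalue. Orthogonal matrices whose leading principal minors are all nonzero are dense in the orthogonal group. By continuity, we may assume that $F$ is one of them.

LU factorization then provides linearly independent vectors

$$z_t\in\operatorname{span}(f_1,\dots,f_t)\cap\operatorname{span}(e_t,\dots,e_r).$$

Consider $z=\bigwedge_{t\in J}z_t\ne0$ and its Rayleigh quotient for $\bigwedge^{|J|}K$.

The vector $z$ is a combination of wedges of eigenvectors indexed by sets $J'\le J$. So the quotient is at least $\prod_{t\in J}\lambda_t(K)$.

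It is also a combination of coordinate wedges indexed by sets $J'\ge J$. So the quotient is at most the trace of the compression to their span, which is the stated sum. ∎

**Lemma 9.** *Let $J=[r]\setminus I$, and let $T_J$ consist of the columns of $T$ indexed by $J$. Then*

$$\det(T_J^\top T_J)\le e^{8r}\prod_{t\in J}\Big(1+\frac{m_t(I)}{w_t}\Big).$$

**Proof.** Every real $q\times q$ matrix $X$ satisfies

$$\det(X)^2\le e^q\operatorname{per}\big((X_{ij}^2)\big).\tag{9}$$

To see this, assume by continuity that $X$ has no zero entry. A matrix with positive entries can be made doubly stochastic by row and column scalings (Sinkhorn, 1964). Scalings affect both sides of (9) equally, so we may assume that $(X_{ij}^2)$ is doubly stochastic. Hadamard's inequality then gives $\det(X)^2\le1$. The permanent of a doubly stochastic matrix is at least $q!/q^q\ge e^{-q}$ (Egorychev, 1981; Falikman, 1981). This proves (9).

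By Cauchy–Binet and (9),

$$\det(T_J^\top T_J)\le e^r\sum_\pi\prod_{t\in J}T_{\pi(t),t}^2,$$

where $\pi$ ranges over injections $J\to[r]$ with $\pi(t)\ge t$.

Choose the values of $\pi$ one plateau at a time, from last to first. Consider a plateau $P=\{a,\dots,z\}$ of size $b$, and let $u=|J\cap P|$. Later plateaus have used $|J\cap(z,r]|$ rows, all with index greater than $z$. So $b+m_z(I)$ rows with index at least $a$ remain.

By (1), every row satisfies $\sum_{t\in P}T_{it}^2\le e$. For a fixed set of $u$ rows, the sum over bijections is therefore at most $e^u$. The plateau contributes a factor of at most

$$e^u\binom{b+m_z(I)}u\le e^u\,\frac{b^u}{u!}\Big(1+\frac{m_z(I)}b\Big)^u\le e^{2b}\prod_{t\in J\cap P}\Big(1+\frac{m_t(I)}b\Big).$$

Multiplying over plateaus gives the bound $e^{3r}\prod_{t\in J}(1+m_t(I)/b_t)$. Finally, $1+m/b_t\le e^{w_t/b_t}(1+m/w_t)$, and (6) completes the proof. ∎

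### A.2. Proof of Theorem 2

Let $x_t$ be the increments of $h$. We first construct a unit lower trapezoidal matrix $L\in\mathbb R^{2r\times r}$ whose off-diagonal entries have absolute value at most $1/2$. Writing $L_k$ for its first $k$ columns and $V_k:=\det(L_k^\top L_k)$, we will show that

$$h(k)-8r\le\log V_k\le h(k)+11r.\tag{10}$$

#### A.2.1. Construction

We choose vectors $a_t,\gamma_t\in\mathbb R^r$ for $t=1,\dots,r$, with $a_t^\top\gamma_t=1$. Define

$$\iota_t\xi:=(\xi,\,a_1^\top\xi,\dots,a_t^\top\xi)\in\mathbb R^{r+t},\qquad N_t(\xi):=\|\iota_t\xi\|_2^2.$$

Define a second quadratic form by $B_0=\operatorname{diag}(e^{10r},1,\dots,1)$ and

$$B_t(\xi):=B_{t-1}\big(\xi-(a_t^\top\xi)\gamma_t\big)+r\,(a_t^\top\xi)^2.\tag{11}$$

We identify forms with their matrices in the standard basis. Let $F_t(m)$ be the logarithm of the product of the $m$ largest eigenvalues of $B_t$ relative to $N_t$. In particular, $F_0(m)=10r$ for $1\le m\le r$. Put

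$$\tau_t:=\frac{e^{x_t}}{64r}.$$

**One step.** Let $\beta_1\ge\dots\ge\beta_r>0$ be the eigenvalues of $B_{t-1}$ relative to $N_{t-1}$, with an $N_{t-1}$-orthonormal eigenbasis $q_1,\dots,q_r$. Within this step, lengths and orthogonality refer to $N_{t-1}$. Assume for now that

$$1/\beta_1\le\tau_t\le1/\beta_r.\tag{12}$$

Choose $j<r$ and an angle $\theta$ with

$$\tau_t=\frac{\cos^2\theta}{\beta_j}+\frac{\sin^2\theta}{\beta_{j+1}}.$$

Set $u=\cos\theta\,q_j+\sin\theta\,q_{j+1}$ and $u'=-\sin\theta\,q_j+\cos\theta\,q_{j+1}$. The restriction of $B_{t-1}$ to $u^\perp$ is diagonal in the orthonormal basis

$$q_1,\dots,q_{j-1},\,u',\,q_{j+2},\dots,q_r.\tag{13}$$

Its eigenvalues $\bar\beta_1\ge\dots\ge\bar\beta_{r-1}$ are

$$\beta_1,\dots,\beta_{j-1},\ \beta_j\beta_{j+1}\tau_t,\ \beta_{j+2},\dots,\beta_r.$$

Consequently,

$$\log(\bar\beta_1\cdots\bar\beta_m)\ge\min\{F_{t-1}(m),\ F_{t-1}(m+1)+\log\tau_t\}.\tag{14}$$

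Apply Lemma 11(b) to the images of the basis (13) under $\iota_{t-1}$. We obtain $z\in u^\perp$, with coordinates $z_i$ in that basis, such that

$$\|\iota_{t-1}z\|_\infty\le1,\qquad\sum_{i\le m}z_i^2\ge m/4\quad(m\le r-1).$$

Define

$$\gamma_t:=\frac{u+z}4,\qquad a_t:=4N_{t-1}u.$$

Then $a_t^\top\gamma_t=1$. Since $\|\iota_{t-1}u\|_2=1$, we also have

$$\|\iota_{t-1}\gamma_t\|_\infty\le1/2.\tag{15}$$

For $y\in u^\perp$ and $\alpha\in\mathbb R$, the new forms are

$$B_t(y+\alpha u)=\sum_{i<r}\bar\beta_i(y_i-\alpha z_i)^2+16r\alpha^2,\qquad N_t(y+\alpha u)=\sum_{i<r}y_i^2+17\alpha^2.\tag{16}$$

Three consequences follow from (16). First,

$$\det B_t=16r\tau_t\det B_{t-1}=\tfrac14e^{x_t}\det B_{t-1},\qquad\det N_t=17\det N_{t-1}.\tag{17}$$

Second, at $z+u$ we have $B_t=16r$ and $N_t\ge(r-1)/4+17\ge r/4$. Thus the least eigenvalue of $B_t$ relative to $N_t$ is at most $64$.

Third, keep only the first $m$ squares in $B_t$. The resulting form has rank $m$ and is dominated by $B_t$. The product of its nonzero eigenvalues relative to $N_t$ is

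$$\bar\beta_1\cdots\bar\beta_m\Big(1+\frac1{17}\sum_{i\le m}z_i^2\Big)\ge\bar\beta_1\cdots\bar\beta_m\,\frac{1+m}{68}.$$

Together with (14), this gives, for $1\le m\le r-1$,

$$F_t(m)\ge\min\{F_{t-1}(m),\ F_{t-1}(m+1)+\log\tau_t\}+\log\frac{1+m}{68}.\tag{18}$$

#### A.2.2. Admissibility makes every step possible

We prove (12) by induction on $t$. The upper inequality holds because $x_t\le\log r$, so that $\tau_t\le1/64$, while $\beta_r\le64$.

The lower inequality says that $F_{t-1}(1)+\log\tau_t\ge0$. Starting from this expression, apply (18) at times $s=t-1,\dots,1$, each time following a branch that attains the minimum. Let $I$ consist of $t$ and the times at which the second branch is followed.

The argument of $F_s$ along this path is $m_s(I)$, which lies in $[1,r-1]$ for $1\le s<t$. Hence

$$F_{t-1}(1)+\log\tau_t\ge F_0(|I|)+\sum_{i\in I}\log\tau_i+\sum_{s=1}^{t-1}\log\frac{1+m_s(I)}{68}.$$

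The terms $\log(1+m_s(I))$ with $s\notin I$ sum to $\Phi(I)$. Those with $s\in I$ sum to $\log(|I|!)$. The right side is therefore at least

$$10r+\big[x(I)+\Phi(I)\big]+\log\frac{|I|!}{r^{|I|}}-r\log64-r\log68.$$

The bracket is nonnegative by admissibility. Also $r^{|I|}/|I|!\le e^r$, and $1+\log64+\log68<10$. This proves (12), so all $r$ steps can be carried out.

#### A.2.3. Completing the matrix

Choose $\omega_1,\dots,\omega_r\in\mathbb R^r$ successively. Apply Lemma 11(a), starting at the origin, to the image under $\iota_r$ of the $N_r$-orthogonal complement of $\omega_1,\dots,\omega_{i-1}$. Halve the result. This gives $N_r$-orthogonal vectors with

$$\|\iota_r\omega_i\|_\infty\le1/2,\qquad N_r(\omega_i)\ge(r-i+1)/4.$$

Since $\det N_r=17^r$,

$$\det\Big(\sum_i\omega_i\omega_i^\top\Big)\ge\frac{r!}{68^r}\ge\Big(\frac r{68e}\Big)^r.\tag{19}$$

For $t,s,i\in[r]$, define

$$L_{ts}:=\begin{cases}a_s^\top\gamma_t&s\le t,\\0&s>t,\end{cases}\qquad L_{r+i,s}:=a_s^\top\omega_i.$$

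The diagonal entries equal $1$. By (15) and the choice of the $\omega_i$, all other entries have absolute value at most $1/2$.

Let $\Gamma\in\mathbb R^{2r\times r}$ have rows $\gamma_1,\dots,\gamma_r,\omega_1,\dots,\omega_r$. Its entries also have absolute value at most $1/2$. Put

$$X_k:=\begin{pmatrix}\sqrt r\,B_0^{-1/2}&0\\ \Gamma&L_k\end{pmatrix},\qquad H:=rB_0^{-1}+\Gamma^\top\Gamma.$$

Hadamard's inequality gives $\det H\le(3r/2)^r$. We estimate $\det(X_k^\top X_k)$ in two ways.

**By columns.** Taking a Schur complement gives

$$\det(X_k^\top X_k)=\det H\cdot\det(L_k^\top PL_k),\qquad P:=I-\Gamma H^{-1}\Gamma^\top.$$

Here $0\prec P\preceq I$ and $\det P=r^re^{-10r}/\det H$. By interlacing, $\det(L_k^\top PL_k)$ lies between $V_k\det P$ and $V_k$. Thus

$$r^re^{-10r}\,V_k\le\det(X_k^\top X_k)\le(3r/2)^r\,V_k.\tag{20}$$

**By rows.** The first $r+k$ rows of $X_k$ form a lower triangular matrix $Y_k$ with $\det(Y_k)^2=r^r/\det B_0$. The remaining rows are $\iota_k\gamma_t$ for $t>k$ and $\iota_k\omega_i$ for $i\le r$. We claim that

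$$B_k(\xi)=r\,\|Y_k^{-\top}\iota_k\xi\|_2^2.\tag{21}$$

This is immediate for $k=0$. For $k\ge1$, the vector $Y_k^{-\top}\iota_k\xi$ lists the coefficients of $\iota_k\xi$ in the rows of $Y_k$. The last row is $\iota_k\gamma_k$, and its coefficient is $a_k^\top\xi$. The other coefficients represent $\iota_{k-1}(\xi-(a_k^\top\xi)\gamma_k)$ in the rows of $Y_{k-1}$. So (21) follows from (11) by induction.

Let $W_k=\sum_{t>k}\gamma_t\gamma_t^\top+\sum_i\omega_i\omega_i^\top$. Sylvester's determinant identity, (21) and (17) give

$$\det(X_k^\top X_k)=\frac{r^r}{\det B_0}\det\Big(I+\frac{W_kB_k}r\Big)=4^{-k}e^{h(k)}\det(rB_k^{-1}+W_k).\tag{22}$$

By (19), the last determinant is at least $(r/(68e))^r$.

To bound it above, let $Z_k$ be the first $r$ columns of $Y_k$. Then $\xi=Z_k^\top Y_k^{-\top}\iota_k\xi$. By Cauchy–Schwarz and (21),

$$(y^\top\xi)^2\le\|Z_ky\|_2^2\,B_k(\xi)/r\qquad\text{for all }y,\xi.$$

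Taking $\xi=B_k^{-1}y$ shows that

$$rB_k^{-1}\preceq Z_k^\top Z_k=rB_0^{-1}+\sum_{t\le k}\gamma_t\gamma_t^\top.$$

Hence $rB_k^{-1}+W_k\preceq H$, and the last determinant in (22) is at most $(3r/2)^r$.

Comparing (20) and (22), we conclude that

$$(408e)^{-r}e^{h(k)}\le V_k\le(3e^{10}/2)^re^{h(k)}.$$

This implies (10).

#### A.2.4. Imposing the spectrum

Choose an orthogonal matrix $Q$ of order $2r$ whose first $k$ columns span the column space of $L_k$, for every $k\le r$. Set

$$M:=Q\operatorname{diag}(\lambda_1,\dots,\lambda_{2r})Q^\top.$$

For $|S|=k$, Cauchy–Binet gives

$$\det(M_{SS})=\sum_{|J|=k}\det(Q_{S,J})^2\prod_{j\in J}\lambda_j.$$

The squared minors in this sum add up to $1$. The one with $J=[k]$ equals $\det(L_{S,[k]})^2/V_k$. Every other $J$ has eigenvalue product at most $(2r)^{-r}\lambda_1\cdots\lambda_k$.

Each column of $L$ has squared norm at most $1+(2r-1)/4\le r$, so $V_k\le r^r$. Therefore

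$$\det(L_{S,[k]})^2\le\frac{V_k\det(M_{SS})}{\lambda_1\cdots\lambda_k}\le\det(L_{S,[k]})^2+\frac12.\tag{23}$$

For $S=[k]$, the middle quantity lies in $[1,3/2]$. For $S=[k-1]\cup\{i\}$ with $i>k$, it is at most $L_{ik}^2+1/2\le3/4$. By induction, greedy selects $1,\dots,r$ with no ties.

Finally, (F1) gives $4^{-r}\lambda_1\cdots\lambda_k\le\mathrm{OPT}_k\le\lambda_1\cdots\lambda_k$. Hence

$$\tfrac23\,4^{-r}V_k\le\mathsf{gap}(M,k)\le V_k.$$

Together with (10), this proves $|g(k)-h(k)|\le11r$. ∎

### A.3. Proof of Theorem 3(b)

Split $[r]$ into $r'$ consecutive blocks of size $b$, and put

$$x'_j:=\frac{h(jb)-h((j-1)b)}b.$$

Applying (2) to unions of blocks gives $-x'(I)\le\Phi(I)$ for every $I\subseteq[r']$. Also $x'_j\le\log(1+r')\le1+\log r'$. By Lemma 10, there is an admissible sequence $h'$ of horizon $r'$ with $|h'(j)-h(jb)/b|\le2r'$.

Realize $h'$ by a matrix $M'$ using Theorem 2. By (23), a sufficiently steep spectrum makes the first $r'$ pivots of $M'$ decrease by a factor of at least $2$ at each step.

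Let $M$ be the direct sum of $b$ copies of $M'$. After $jb$ steps, greedy has taken $j$ steps in each copy. Each pivot is repeated $b$ times, so all widths (3) lie in $[b,3b]$. By (F1),

$$\mathrm{OPT}_j(M')^b\le\mathrm{OPT}_{jb}(M)\le\Big(\prod_{i\le j}\lambda_i(M')\Big)^b\le\big(4^{r'}\mathrm{OPT}_j(M')\big)^b.$$

Thus $|g(jb)-h(jb)|\le b(2r'+11r'+2r')\le20r$. ∎

## Appendix B. Additional Lemmas

**Lemma 10 (Removing slack).** *Let $w$ be any widths. Suppose that $\sum_t(x_t-c_t)_+\le E$ and that $-x(I)\le\Phi_w(I)+E$ for all $I$. Then there is a $w$-admissible $x'$ with $\|x-x'\|_1\le2E$.*

**Proof.** We first check that $\Phi_w$ is submodular. Its $t$-th summand is $\mathbf1[t\notin I]\,\phi(m_t(I))$, where $\phi$ is increasing and concave. Adding $i>t$ to $I$ changes this summand by

$$\mathbf1[t\notin I]\big(\phi(m_t(I)+1)-\phi(m_t(I))\big).$$

Adding $t$ changes it by $-\phi(m_t(I))$, and adding $i<t$ has no effect. All of these changes are nonincreasing in $I$.

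Choose $\rho\ge0$ of minimum sum such that

$$f(I):=\Phi_w(I)+x(I)+\rho(I)\ge0\qquad\text{for all }I.$$

By minimality, every $i$ with $\rho_i>0$ belongs to a set on which $f$ vanishes. Since $f$ is nonnegative and submodular, it also vanishes on the union $U$ of all such sets. Therefore

$$\|\rho\|_1=\rho(U)=-x(U)-\Phi_w(U)\le E.$$

Set $x'_t=\min\{x_t+\rho_t,\,c_t\}$. Then $\|x-x'\|_1\le2E$ and $x'_t\le c_t$.

Given $I$, let $I_0=\{i\in I:x_i+\rho_i\le c_i\}$. Then

$$-x'(I)\le\Phi_w(I_0)-\sum_{t\in I\setminus I_0}c_t\le\Phi_w(I).$$

For the last inequality, the summands of $\Phi_w(I_0)$ with $t\in I\setminus I_0$ are at most $c_t$. The remaining summands are at most the corresponding summands of $\Phi_w(I)$. ∎

**Lemma 11 (Large vectors in a cube).**

*(a) If $\mathcal E\subseteq\mathbb R^d$ is a subspace and $y\in[-1,1]^d$, then $(y+\mathcal E)\cap[-1,1]^d$ contains a point with at least $\dim\mathcal E$ coordinates equal to $\pm1$.*

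*(b) If $f_1,\dots,f_p\in\mathbb R^d$ are orthonormal, then their span contains a vector $z$ with $\|z\|_\infty\le1$ and*

$$\sum_{i\le m}(f_i^\top z)^2\ge m/4\qquad(1\le m\le p).$$

**Proof.** (a) Take an extreme point of the intersection. If fewer than $\dim\mathcal E$ of its coordinates were $\pm1$, some nonzero vector of $\mathcal E$ would vanish on all of them. The point could then be moved in both directions along that vector, which is a contradiction.

(b) Put $z^{(0)}=f_1/\|f_1\|_\infty$. For $l\ge1$ with $2^l\le p$, use (a) to choose a point of the cube

$$z^{(l)}\in z^{(l-1)}+\operatorname{span}\{f_i:2^{l-1}<i\le2^l\}$$

with at least $2^{l-1}$ coordinates equal to $\pm1$. Let $z$ be the last point chosen. Its projection onto $\operatorname{span}(f_1,\dots,f_{2^l})$ is $z^{(l)}$, whose squared norm is at least $2^{l-1}$. For $2^l\le m<2^{l+1}$, this exceeds $m/4$. ∎
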